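\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\BEC}{\mathsf{BEC}}
\newcommand{\BSC}{\mathsf{BSC}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Extremality Properties for Arbitrary Binary Linear Polarization Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alsan showed that, among binary input channels with a given value of Gallager's $E_0(\rho)$ under uniform inputs, $\rho\ge0$, the BEC and the BSC are extremal for Ar{\i}kan's two basic transformations. We prove an extremality theorem for every binary linear kernel of every size, acting on independent channels which may be different and asymmetric. Fix the $E_0(\rho)$ value of each channel. For $\rho>0$ and every $k$, the sum of $2^{-E_0(\rho)}$ over the first $k$ synthesized channels is largest when all the channels are BECs. For $-1<\rho<0$ the same holds for the last $k$. Each statement fails in the other range of $\rho$, and for $\rho\in(0,1)\cup(2,\infty)$ initial segments are the only index sets that work for all kernels. For these $\rho$ the BSC need not minimize the sum. We give, for every $\rho>0$, an upper bound on the sum which is exact for $k=1$ and for BECs, and which is minimized by BSCs and maximized by BECs.
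\end{abstract}

\section{Introduction}
Gallager's function $E_0(\rho,W)$ carries much more information about a channel $W$ than its capacity does. Positive values of $\rho$ determine the random coding and sphere packing exponents~\cite{gallager}, and values in $(-1,0)$ govern the probability of correct decoding above capacity. One would therefore like to know how $E_0$ behaves under the channel transformations from which polar codes are built~\cite{arikan}.

Alsan~\cite{alsan} answered this for Ar{\i}kan's $2\times2$ kernel. Fix $\rho\ge0$ and the $E_0(\rho)$ values of the two channels being combined. Then $E_0(\rho,W^-)$ is smallest for binary erasure channels (BECs) and largest for binary symmetric channels (BSCs). The same two families are extremal for $W^+$, in the same order if $\rho\in[1,2]$ and in the opposite order otherwise. Hirche~\cite{hirche} studied the minus transformation for several conditional R\'enyi entropies, and Hirche, Guan and Tomamichel~\cite{hgt} extended the bounds on $W^+$ to $-1<\rho<0$.

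Polar codes can also be built from larger invertible matrices, some of which have better error exponents~\cite{ksu}. The channels synthesized by such a kernel are in general not compositions of minus and plus transformations, so the results above do not apply to them. At $\rho=0$ the chain rule for mutual information removes this difficulty. Together with the extremes of information combining~\cite{ssz,geng}, it shows that BECs minimize the total capacity of the first $k$ synthesized channels and maximize that of the last $k$. For other orders, the closest work we know is that of Hassani, Kudekar, Mondelli and Urbanke~\cite{hkmu}. They place the conditional R\'enyi entropy of a codeword of any binary linear code between its values on two erasure channels. In our setting this bounds $E_0$ for the last $k$ inputs of a kernel taken as a single block. For $\rho\neq0$, however, $E_0$ of a block is not the sum of the $E_0$ values of its synthesized channels.

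Here we extend both capacity inequalities away from $\rho=0$, for all binary linear kernels. The inequality for the first $k$ channels extends to all $\rho\ge0$, and the one for the last $k$ channels to all $-1<\rho\le0$ (Theorem~\ref{thm:main}). For the $2\times2$ kernel and $k=1$, the theorem reduces to both of Alsan's inequalities for $W^-$ and, for $\rho<0$, to the erasure bound of~\cite{hgt} for $W^+$. Proposition~\ref{prop:limits} shows that neither range of $\rho$ can be enlarged. It also shows that, for $\rho\in[0,1)\cup(2,\infty)$, no other set of indices can replace $\{1,\dots,k\}$. Alsan's inequalities for $W^+$ with $\rho>0$ are not part of our theorem.

The proof replaces the decoding order imposed by the kernel with the chain of subspaces that maximize an entropy function minus a multiple of the dimension. Chains of this kind are known as principal partitions in submodular optimization~\cite{fujishige} and as Harder--Narasimhan filtrations in coding theory~\cite{randri}. We show that the chain moves monotonically when one channel is varied, using Topkis's comparison argument~\cite{topkis}, Mrs.~Gerber's Lemma~\cite{wz}, and a third order property of $E_0$.

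\subsection{Definitions}
All channels are binary input discrete memoryless channels (B-DMCs) with uniform inputs. Logarithms and entropies are in base $2$, and $h$ is the binary entropy function. For $\rho>-1$ put $\alpha=1/(1+\rho)$ and
\begin{equation*}
E_0(\rho,W)=-\log\sum_{y}\Bigl[\tfrac12W(y\mid0)^{\alpha}+\tfrac12W(y\mid1)^{\alpha}\Bigr]^{1+\rho}.
\end{equation*}
We work with Alsan's generalized Bhattacharyya parameter
\begin{equation}\label{eq:Z}
Z(\rho,W)=\frac{2^{\rho-E_0(\rho,W)}-1}{2^\rho-1}\quad(\rho\ne0),\qquad Z(0,W)=1-I(W),
\end{equation}
where $I(W)$ is the symmetric capacity. For a BEC it equals the erasure probability. For $\rho\neq0$, prescribing $Z(\rho,W)$ is the same as prescribing $E_0(\rho,W)$.

Define $\zeta_\rho:[0,1]\to[0,1]$ by $\zeta_0(t)=t$ and
\begin{equation*}
\zeta_\rho(h(\delta))=\frac{\bigl(\delta^\alpha+(1-\delta)^\alpha\bigr)^{1+\rho}-1}{2^\rho-1}\qquad(\rho\ne0).
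\end{equation*}
The following is the representation of Telatar and Ar{\i}kan \cite[Lemma~1]{alsan}, written in terms of entropy.

\begin{lemma}\label{lem:rep}
Let $T$ be the entropy of the posterior law of the input of $W$, regarded as a function of the random output. Then $Z(\rho,W)=\Expt[\zeta_\rho(T)]$. For a BEC, $T\in\{0,1\}$, and for a BSC, $T$ is constant.
\end{lemma}
\begin{IEEEproof}
Let the output $y$ have probability $q(y)$ and posterior law $(1-\delta(y),\delta(y))$. Substituting $W(y\mid0)=2q(y)(1-\delta(y))$ and $W(y\mid1)=2q(y)\delta(y)$ gives
$2^{\rho-E_0(\rho,W)}=\Expt[(\delta^\alpha+(1-\delta)^\alpha)^{1+\rho}]$. The case $\rho=0$ and the last two claims are immediate.
\end{IEEEproof}

\section{Extremality Results for Linear Kernels}

\subsection{Kernel Transformations}
A \emph{kernel} is an invertible $n\times n$ matrix $G$ over $\F$. Let $\bW=(W_1,\dots,W_n)$ be B-DMCs. Take a uniform row vector $U\in\F^n$, put $X=UG$, and send each $X_j$ independently through $W_j$ to obtain $Y_j$. The $i$-th synthesized channel is
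\begin{equation*}
\bW^{(i)}:\ U_i\longmapsto (Y_1,\dots,Y_n,U_1,\dots,U_{i-1}).
\end{equation*}
Ar{\i}kan's kernel $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ gives $\bW^{(1)}=W^-$ and $\bW^{(2)}=W^+$. Several levels of polarization amount to one larger kernel, so they are included.

Let $g_1,\dots,g_n$ be the rows of $G$ and $a_1,\dots,a_n$ the columns of $G^{-1}$, so that $U_i=\langle a_i,X\rangle$. Condition on $Y=y$. Since $X$ is uniform on $\F^n$, its coordinates remain independent. Hence $X$ is a known vector plus a noise vector $N$ with independent coordinates, where $P(N_j=1)=\delta_j\le\frac12$. Put $t_j=h(\delta_j)$. When $Y$ is random, $t_1,\dots,t_n$ are independent, and $t_j$ is the variable $T$ of Lemma~\ref{lem:rep} for $W_j$. No symmetry of the channels is needed. For a subspace $V\subseteq\F^n$ write $N_V=(\langle v,N\rangle)_{v\in V}$.

We treat two cases in parallel, with the following notation.
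\begin{equation*}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 & \text{minus case, }\rho\ge0 & \text{plus case, }-1<\rho\le0\\ \hline
\varphi(x) & 1-\zeta_\rho(1-x) & \zeta_\rho(x)\\
x_j & 1-t_j & t_j\\
S(V) & \dim V-H(N_V) & H(N\mid N_{V^\perp})\\
A_i & \spn(a_1,\dots,a_i) & \spn(g_{n-i+1},\dots,g_n)\\
Q_k(\bW) & \sum_{i\le k}\bigl(1-Z(\rho,\bW^{(i)})\bigr) & \sum_{i>n-k}Z(\rho,\bW^{(i)})
\end{array}
\end{equation*}
Here $A_0=\{0\}$, and $S$ depends on $\bx=(x_1,\dots,x_n)\in[0,1]^n$ through the law of $N$. In both cases $\varphi$ is continuous, $\varphi(0)=0$ and $\varphi(1)=1$. For $\rho=0$ it is the identity.

\begin{lemma}\label{lem:shape}
Let $\rho\ne0$. Then $\varphi'$ is continuous, non-negative and strictly increasing on $[0,1)$. On $(0,1)$, the function $\varphi''(x)/\varphi'(x)$ is increasing in the minus case, and $x\varphi''(x)/\varphi'(x)$ is increasing in the plus case.
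\end{lemma}

The proof is in Appendix~A. The convexity of $\varphi$ is due to Guill\'en i F\`abregas, Land and Martinez~\cite{glm}; we need the two monotonicity statements in addition.

Let $\kappa$ be the measure on $[0,1)$ with $\kappa([0,\tau])=\varphi'(\tau)$. Then
\begin{equation}\label{eq:kappa}
\varphi(x)=\int(x-\tau)_+\,d\kappa(\tau),\qquad 0\le x\le1 .
\end{equation}
Fix $k\in\{1,\dots,n\}$ and define
\begin{equation}\label{eq:Psi}
M(\tau)=\max_{V\subseteq A_k}\bigl[S(V)-\tau\dim V\bigr],\qquad
\Psi(\bx)=\int M(\tau)\,d\kappa(\tau),
\end{equation}
the maximum being over subspaces. For $B\subseteq\{1,\dots,n\}$, let $\F^B$ be the space of vectors supported on $B$, and let $\mathbf 1_B$ be the indicator vector of $B$.

\begin{lemma}\label{lem:S}
In both cases $S$ is non-decreasing under inclusion, satisfies $0\le S(V)\le\dim V$, and is supermodular:
\begin{equation*}
S(V+V')+S(V\cap V')\ge S(V)+S(V').
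\end{equation*}
Moreover $0\le\Psi\le k$. If $\bx=\mathbf 1_B$, then $\Psi(\bx)=S(A_k)=\dim(A_k\cap\F^B)$.
\end{lemma}
\begin{IEEEproof}
Adding one dimension to $V$ increases $H(N_V)$ by an amount in $[0,1]$. In the plus case $S(V)=H(N)-H(N_{V^\perp})$. So in both cases adding one dimension increases $S$ by an amount in $[0,1]$, and $S(\{0\})=0$.

The pair $(N_V,N_{V'})$ determines $N_{V+V'}$, and each of its members determines $N_{V\cap V'}$. Thus $V\mapsto H(N_V)$ is submodular. Dimension is modular, and $V\mapsto V^\perp$ exchanges sums and intersections, so $S$ is supermodular. Also $0\le M(\tau)\le k(1-\tau)$, and \eqref{eq:kappa} at $x=1$ gives $0\le\Psi\le k$.

Let $\bx=\mathbf 1_B$. Then $N$ is uniform on $\F^{B^c}$ in the minus case and on $\F^B$ in the plus case. Either way $S(V)=\dim(V\cap\F^B)$. Hence $M(\tau)=(1-\tau)\dim(A_k\cap\F^B)$, and we integrate.
\end{IEEEproof}

The function $\Psi$ depends on the kernel only through the subspace $A_k$. It nevertheless controls the synthesized channels.

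\begin{lemma}\label{lem:flag}
In both cases $Q_k(\bW)\ge\Expt[\Psi(\bx)]$. Equality holds if all the $W_j$ are BECs. In the minus case it also holds if $k=1$.
\end{lemma}
\begin{IEEEproof}
Fix $y$, and put $H_i=H(U_i\mid U_1,\dots,U_{i-1},Y=y)$. This is the conditional entropy of $\langle a_i,N\rangle$ given $\langle a_l,N\rangle$ for $l<i$. Put $s_i=S(A_i)-S(A_{i-1})$. In the minus case $s_i=1-H_i$. In the plus case $A_i^\perp=\spn(a_1,\dots,a_{n-i})$, so $s_i=H_{n+1-i}$. Apply Lemma~\ref{lem:rep} to each synthesized channel, and then Jensen's inequality to the average over the earlier inputs. As $\varphi$ is convex,
\begin{equation}\label{eq:jensen}
Q_k(\bW)\ge\Expt\Bigl[\sum_{i=1}^k\varphi(s_i)\Bigr].
\end{equation}

Let $V\subseteq A_k$ and $V_i=V\cap A_i$. There are exactly $\dim V$ indices $i\le k$ with $V_i\ne V_{i-1}$. For each of them, $V_i+A_{i-1}=A_i$ and $V_i\cap A_{i-1}=V_{i-1}$, so supermodularity gives $S(V_i)-S(V_{i-1})\le s_i$. Summing over these indices,
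\begin{equation*}
S(V)-\tau\dim V\le\sum_{i=1}^k(s_i-\tau)_+ .
\end{equation*}
We maximize over $V$ and integrate against $\kappa$ to get $\Psi(\bx)\le\sum_{i\le k}\varphi(s_i)$. With \eqref{eq:jensen} this proves the inequality.

For BECs, $U$ is uniform on an affine subspace given $y$. The posterior entropy of $U_i$ is then $0$ or $1$, and does not depend on the values of the earlier inputs. So \eqref{eq:jensen} is an equality, and $\sum_{i\le k}\varphi(s_i)=S(A_k)=\Psi(\bx)$ by Lemma~\ref{lem:S}. In the minus case with $k=1$ there are no earlier inputs, and $M(\tau)=(s_1-\tau)_+$.
\end{IEEEproof}

For $\rho\ge0$ we define, with the notation of the minus case,
\begin{equation*}
\Phi_k(\rho,\bW)=k-\Expt[\Psi(\bx)].
\end{equation*}
By Lemma~\ref{lem:flag},
\begin{equation}\label{eq:Phi}
\sum_{i=1}^kZ(\rho,\bW^{(i)})\le\Phi_k(\rho,\bW),\quad\text{with equality for $k=1$ and for BECs.}
\end{equation}

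\subsection{Extremality for the Kernel Transformations}
\begin{theorem}\label{thm:main}
Let $G$ be any invertible binary $n\times n$ matrix, let $\bW=(W_1,\dots,W_n)$ be B-DMCs, and let $\rho>-1$ and $1\le k\le n$. Let $\bW_\BEC$ and $\bW_\BSC$ be obtained by replacing each $W_j$ with the BEC, respectively the BSC, that has the same value of $Z(\rho,\cdot)$.

If $\rho\ge0$, then
\begin{equation}\label{eq:first}
\sum_{i=1}^kZ(\rho,\bW^{(i)})\le\sum_{i=1}^kZ(\rho,\bW_\BEC^{(i)}),
\end{equation}
and, more strongly,
\begin{equation}\label{eq:two}
\Phi_k(\rho,\bW_\BSC)\le\Phi_k(\rho,\bW)\le\Phi_k(\rho,\bW_\BEC).
\end{equation}
If $-1<\rho\le0$, then
\begin{equation}\label{eq:last}
\sum_{i=n-k+1}^nZ(\rho,\bW^{(i)})\ge\sum_{i=n-k+1}^nZ(\rho,\bW_\BEC^{(i)}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The main step is the following lemma, which is proved in Appendix~B.

\begin{lemma}\label{lem:key}
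Fix all coordinates of $\bx$ except $x_j$, and write $\Psi(x)$ for the value of $\Psi$ at $x_j=x$. In both cases
\begin{equation}\label{eq:chord}
\Psi(x)\ge(1-\varphi(x))\,\Psi(0)+\varphi(x)\,\Psi(1).
\end{equation}
In the minus case $\Psi(x)$ is moreover a concave function of $\varphi(x)$.
\end{lemma}

Applying \eqref{eq:chord} to each coordinate in turn gives
\begin{equation*}
\Psi(\bx)\ge\sum_{B}\Psi(\mathbf 1_B)\prod_{j\in B}\varphi(x_j)\prod_{j\notin B}(1-\varphi(x_j)),
\end{equation*}
with equality on $\{0,1\}^n$. Put $p_j=\Expt[\varphi(x_j)]$. The $x_j$ are independent, so Lemmas~\ref{lem:S} and~\ref{lem:flag} yield
\begin{equation}\label{eq:chain}
Q_k(\bW)\ge\Expt[\Psi(\bx)]\ge\sum_{B}\dim(A_k\cap\F^B)\prod_{j\in B}p_j\prod_{j\notin B}(1-p_j).
\end{equation}
By Lemma~\ref{lem:rep}, $p_j=1-Z(\rho,W_j)$ in the minus case and $p_j=Z(\rho,W_j)$ in the plus case. The right side of \eqref{eq:chain} is therefore the same for $\bW$ and $\bW_\BEC$. For $\bW_\BEC$ both inequalities in \eqref{eq:chain} are equalities. This proves \eqref{eq:first}, \eqref{eq:last}, and the second inequality in \eqref{eq:two}.

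For $\bW_\BSC$ the vector $\bx$ is a constant $\bx^*$, with $\varphi(x_j^*)=p_j$. In the minus case $\Psi$ is concave in each $\varphi(x_j)$ separately. Jensen's inequality, applied to one independent coordinate at a time, gives $\Expt[\Psi(\bx)]\le\Psi(\bx^*)$. This is the first inequality in \eqref{eq:two}.
\end{IEEEproof}

In terms of $E_0$, the two halves of the theorem take the same form.

\begin{corollary}
Let $w_1,\dots,w_n\ge0$. Suppose that either $\rho>0$ and $w_i$ is non-increasing in $i$, or $-1<\rho<0$ and $w_i$ is non-decreasing in $i$. Then, for every kernel, among all B-DMCs with prescribed values $E_0(\rho,W_1),\dots,E_0(\rho,W_n)$, the BECs maximize
\begin{equation*}
\sum_{i=1}^nw_i\,2^{-E_0(\rho,\bW^{(i)})}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:Z}, $2^{-E_0}=2^{-\rho}+(1-2^{-\rho})Z$, and $1-2^{-\rho}$ has the sign of $\rho$. The weights are a non-negative combination of indicators of initial segments in the first case, and of final segments in the second.
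\end{IEEEproof}

\begin{remark}
For Ar{\i}kan's kernel and $k=1$, \eqref{eq:Phi} and \eqref{eq:two} give both inequalities for $W^-$ in \cite[Theorem~1]{alsan}. The convexity lemmas of~\cite{alsan} are not used in our proof.
\end{remark}

\subsection{Particular Values of $\rho$}
The bounds of Theorem~\ref{thm:main} can be read off from \eqref{eq:chain}. Let $\mathcal E$ be a random set which contains each $j$ independently with probability $Z(\rho,W_j)$. Let $P$ be the $k\times n$ matrix with rows $a_1,\dots,a_k$, and let $P_{\mathcal E}$ consist of its columns in $\mathcal E$. The right side of \eqref{eq:first} is $\Expt[\rank P_{\mathcal E}]$. The right side of \eqref{eq:last} is the expected dimension of the space of words in $\spn(g_{n-k+1},\dots,g_n)$ that are supported on $\mathcal E$.

\subsubsection{$\rho=0$, symmetric capacity}
Here $\kappa$ is a unit mass at $0$, and $\Psi=S(A_k)$. Since the total capacity is preserved, \eqref{eq:first} and \eqref{eq:last} are equivalent families of inequalities. They are the known statements recalled in the Introduction.

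\subsubsection{$\rho=1$, Bhattacharyya parameter}
Write $Z(W)=Z(1,W)=\sum_y\sqrt{W(y\mid0)W(y\mid1)}$. For every kernel and every $k$,
\begin{equation*}
\sum_{i=1}^kZ(\bW^{(i)})\le\Expt[\rank P_{\mathcal E}].
\end{equation*}
For the $2\times2$ kernel and two copies of $W$, the cases $k=1$ and $k=2$ are Ar{\i}kan's inequalities $Z(W^-)\le2Z(W)-Z(W)^2$ and $Z(W^-)+Z(W^+)\le2Z(W)$~\cite{arikan}.

\subsection{Sharpness of the Theorem}
\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] For every $\rho\in(-1,0)$, inequality \eqref{eq:first} fails for some kernel, channels and $k$. The same is true of \eqref{eq:last} for every $\rho>0$.
\item[(ii)] Let $\rho\in[0,1)\cup(2,\infty)$, and let $I\subseteq\{1,\dots,n\}$ be non-empty. The inequality $\sum_{i\in I}Z(\rho,\bW^{(i)})\le\sum_{i\in I}Z(\rho,\bW_\BEC^{(i)})$ holds for all $n\times n$ kernels and all $\bW$ if and only if $I=\{1,\dots,k\}$ for some $k$.
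\item[(iii)] Let $\rho\in(0,1)\cup(2,\infty)$. For Ar{\i}kan's kernel there are channels with
\begin{equation*}
Z(\rho,\bW^{(1)})+Z(\rho,\bW^{(2)})<Z(\rho,\bW_\BSC^{(1)})+Z(\rho,\bW_\BSC^{(2)}).
\end{equation*}
So $\Phi_k$ cannot be replaced by the sum in the first inequality of \eqref{eq:two}.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Take Ar{\i}kan's kernel, $k=2$, and two copies of $\mathrm{BSC}(\delta)$ with $0<\delta<\frac12$. Put $t=h(\delta)$. The sum for the BECs is $2\zeta_\rho(t)$. With $H_i$ as in the proof of Lemma~\ref{lem:flag}, we have $H_1+H_2=2t$ and $H_1\ne t$. For $\rho>0$ the function $\zeta_\rho$ is strictly concave by Lemma~\ref{lem:shape}, so
\begin{equation*}
Z(\rho,W^-)+Z(\rho,W^+)\le\zeta_\rho(H_1)+\zeta_\rho(H_2)<2\zeta_\rho(t).
\end{equation*}
For $\rho<0$ it is strictly convex, and both inequalities are reversed.

(ii) Sufficiency is \eqref{eq:first}. If $I$ is not an initial segment, choose $i\notin I$ with $i+1\in I$. Let $G$ be the identity matrix with Ar{\i}kan's kernel inserted in positions $i,i+1$, and let every $W_j$ be $\mathrm{BSC}(\delta)$. Put $z(\delta)=\zeta_\rho(h(\delta))$. The inequality reduces to $Z(\rho,W^+)\le z(\delta)^2$, where
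\begin{equation*}
Z(\rho,W^+)=2\delta(1-\delta)+\bigl(\delta^2+(1-\delta)^2\bigr)\,z\Bigl(\frac{\delta^2}{\delta^2+(1-\delta)^2}\Bigr).
\end{equation*}
Let $\delta\to0$. For $\rho>0$ we have $z(\delta)\sim c\,\delta^\alpha$ with $c=(1+\rho)/(2^\rho-1)$, and for $\rho=0$ we have $z=h$. If $0\le\rho<1$, then $z(\delta)^2=o(\delta)$, so the first term alone violates the inequality. If $\rho>2$, then $c<1$. The second term is asymptotic to $c\,\delta^{2\alpha}$, so it eventually exceeds $z(\delta)^2\sim c^2\delta^{2\alpha}$.

(iii) Put $b(\delta)=\delta^\alpha(1-\delta)^{1-\alpha}+\delta^{1-\alpha}(1-\delta)^\alpha$. Let $W_1$ be a BSC whose crossover probability $\Delta$ is random, takes finitely many values in $(0,\frac12]$, and is revealed to the receiver. Let $W_2=\mathrm{BSC}(\epsilon)$, and let $\epsilon\to0$. As $z$ is smooth on $(0,1)$, we have $Z(\rho,W^-)=Z(\rho,W_1)+O(\epsilon)$. For fixed $r>0$ and $s\to0$,
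\begin{equation*}
(r^\alpha+s^\alpha)^{1+\rho}-r-s=(1+\rho)r^{1-\alpha}s^\alpha+o(s^\alpha).
\end{equation*}
Given $\Delta$, the likelihood pairs of $W^+$ are, up to symmetry, $((1-\Delta)(1-\epsilon),\Delta\epsilon)$ and $(\Delta(1-\epsilon),(1-\Delta)\epsilon)$. Applying the expansion to these pairs, and using $\alpha<1$, we get
\begin{equation}\label{eq:expand}
Z(\rho,W^-)+Z(\rho,W^+)=Z(\rho,W_1)+c\,\epsilon^\alpha\,\Expt[b(\Delta)]+o(\epsilon^\alpha).
\end{equation}
As $\delta\to0$, the ratio $b(\delta)/z(\delta)$ tends to $\infty$ if $\rho<1$, and to $1/c>1$ if $\rho>2$. Fix $\delta_0\in(0,\frac12)$ with $b(\delta_0)>z(\delta_0)$. Let $\Delta$ take the values $\delta'\in(0,\delta_0)$ and $\frac12$, with probabilities chosen so that $\Expt[z(\Delta)]=z(\delta_0)$. The functions $b$ and $z$ agree at $0$ and at $\frac12$, so $\Expt[b(\Delta)]\to z(\delta_0)$ as $\delta'\to0$. Fix $\delta'$ with $\Expt[b(\Delta)]<b(\delta_0)$. Comparing \eqref{eq:expand} for this $W_1$ and for $\mathrm{BSC}(\delta_0)$ proves the claim for small $\epsilon$.
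\end{IEEEproof}

\section{Conclusions}
The extremality of the erasure channel for $E_0$ extends from the $2\times2$ kernel to every binary linear kernel. It holds for sums over initial segments of the decoding order when $\rho\ge0$, and over final segments when $-1<\rho\le0$. For $\rho\in[0,1)\cup(2,\infty)$ we have determined all the index sets for which the upper bound \eqref{eq:first} holds for every kernel.

We have not settled the corresponding question for $\rho\in[1,2]$. In that range, iterating Alsan's theorem shows that the BEC is the worst channel for each single synthesized channel of Ar{\i}kan's construction. We do not know whether this is true for every kernel. A proof for $\rho=1$ would also answer the question on the entropy of individual code bits raised in~\cite{hkmu}.

\section*{Appendices}
Appendix~A contains the calculus needed for Lemma~\ref{lem:shape}. Appendix~B proves Lemma~\ref{lem:key}, and uses $\varphi$ only through Lemma~\ref{lem:shape}.

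\subsection*{Appendix A}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:shape}]
Put $\beta=|1-\alpha|=\alpha|\rho|$, and let $L(v)=\coth v-1/v$, which is positive for $v>0$. Write $\delta=1/(1+e^{2u})$ with $u>0$. Then $t=h(\delta)=\ell(u)/\ln2$, where
\begin{equation*}
\ell(u)=\ln(2\cosh u)-u\tanh u,\qquad \ell'(u)=-\frac{u}{\cosh^2u}.
\end{equation*}
In particular $t$ decreases with $u$. Also $(\delta^\alpha+(1-\delta)^\alpha)^{1+\rho}=2^\rho\cosh^{1+\rho}(\alpha u)/\cosh u$, and the derivative of this in $u$ is $-2^\rho\cosh^\rho(\alpha u)\sinh((1-\alpha)u)/\cosh^2u$. Hence
\begin{equation*}
\zeta_\rho'(t)=\frac{2^\rho\ln2}{|2^\rho-1|}\,\cosh^\rho(\alpha u)\,\frac{\sinh\beta u}{u}>0 .
\end{equation*}
This has a finite limit as $u\to0$, and for $\rho<0$ it tends to $0$ as $u\to\infty$. So in both cases $\varphi'$ is continuous and non-negative on $[0,1)$. Differentiating the logarithm,
\begin{equation}\label{eq:ratio}
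\frac{\zeta_\rho''(t)}{\zeta_\rho'(t)}=-\beta\ln2\;\frac{\cosh^2u}{u}\,\bigl[\sgn(\rho)\tanh\alpha u+L(\beta u)\bigr].
\end{equation}

\emph{Minus case.} Here $0<\alpha,\beta<1$, the variable $x=1-t$ increases with $u$, and $\varphi''(x)/\varphi'(x)$ is the negative of \eqref{eq:ratio}. With $v=\beta u$,
\begin{align*}
\frac{\cosh^2u\,\tanh\alpha u}{u}&=\frac{\sinh\alpha u}{u}\cdot\frac{\cosh^2u}{\cosh\alpha u},\\
\frac{\cosh^2u\;L(\beta u)}{u}&=\beta\cdot\frac{v\cosh v-\sinh v}{v^3}\cdot v\coth v\cdot\frac{\cosh^2u}{\cosh\beta u}.
\end{align*}
Every non-constant factor is positive and increasing. For the first fraction in each line this follows from its power series. So $\varphi''/\varphi'$ is positive and increasing.

\emph{Plus case.} Here $\alpha>1$ and $\beta=\alpha-1$. By \eqref{eq:ratio},
\begin{equation}\label{eq:three}
\frac{t\,\zeta_\rho''(t)}{\zeta_\rho'(t)}=\beta\cdot\frac{\ell(u)\sinh2u}{2u}\cdot\frac{\tanh\alpha u}{\tanh u}\cdot\Bigl(1-\frac{L(\beta u)}{\tanh\beta u}\,\frac{\tanh\beta u}{\tanh\alpha u}\Bigr).
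\end{equation}
It suffices to show that the three factors after $\beta$ are positive and decreasing in $u$.

The derivative of $\ln\tanh v$ with respect to $\ln v$ is $2v/\sinh2v$, which decreases. So $\tanh(au)/\tanh(bu)$ decreases in $u$ whenever $a>b>0$. This deals with the second factor. It also shows that $\tanh\beta u/\tanh\alpha u$, which lies in $(0,1)$, increases. Next, with $w=2v$,
\begin{equation*}
\frac{L(v)}{\tanh v}=1-2\,\frac{\sinh w-w}{w(\cosh w-1)}.
\end{equation*}
The last fraction is the mean of $1/(2m+1)$ under weights proportional to $w^{2m}/(2m)!$, $m\ge1$. These weights increase with $w$ in the likelihood ratio order, so the mean decreases. Thus $L(v)/\tanh v$ lies in $(0,1)$ and increases. This deals with the third factor.

The logarithmic derivative of the first factor is $2L(2u)-u/(\ell(u)\cosh^2u)$. We must therefore show that
\begin{equation*}
\ell(u)<r(u):=\frac{u}{2L(2u)\cosh^2u}.
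\end{equation*}
Both sides tend to $0$ as $u\to\infty$, so it is enough to show that $r-\ell$ is strictly decreasing. Put $w=2u$. Using $\tanh u=\coth w-1/\sinh w$, we find
\begin{equation*}
(r-\ell)'(u)=-\frac{u}{L(w)^2\cosh^2u}\Bigl(L'(w)-\frac{L(w)}{\sinh w}\Bigr).
\end{equation*}
Finally,
\begin{align*}
w^2\sinh^2w\Bigl(L'(w)-\frac{L(w)}{\sinh w}\Bigr)&=\sinh^2w+w\sinh w-w^2(1+\cosh w)\\
&=\sum_{m\ge2}\bigl(2^{2m-1}-4m(m-1)\bigr)\frac{w^{2m}}{(2m)!}.
\end{align*}
The coefficient vanishes for $m=2$ and is positive for $m\ge3$. Hence \eqref{eq:three} is positive and decreasing in $u$, that is, increasing in $t$.
\end{IEEEproof}

\subsection*{Appendix B}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Write $S_x$ for the function $S$ when $x_j=x$, and put $K=\{v\in\F^n:v_j=0\}$.

\emph{Step 1: dependence of $S$ on one coordinate.}
For each subspace $V$ we construct a function $\gamma_V$, continuous on $[0,1]$ and smooth on $(0,1)$, such that $\gamma_V$ and $\Lambda_x(V):=S_0(V)+\gamma_V(x)$ have the following properties.
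\begin{enumerate}
\item[(a)] $\Lambda_x$ is non-decreasing and supermodular. Also $\Lambda_x\le S_x$, with equality for $x\in\{0,1\}$, and for all $x$ in the minus case.
\item[(b)] $\gamma_V(0)=0$ and $0\le\gamma_V'(x)\le1$. The derivative $\gamma_V'(x)$ is non-increasing in $x$ and non-decreasing in $V$.
\item[(c)] $\gamma_V=0$ if $V\subseteq K$, and $S_0(V)=S_0(V\cap K)$ for every $V$.
\end{enumerate}

Consider the minus case. If $V\subseteq K$, then $S_x(V)$ does not depend on $x$, and we put $\gamma_V=0$. Otherwise choose $v\in V\setminus K$ and write $\langle v,N\rangle=N_j\oplus D$. The bit $N_j$ is independent of $(D,N_{V\cap K})$. Put $C_V=\Expt[(-1)^D\mid N_{V\cap K}]$ and $\lambda=1-2\delta_j$, so that $x=1-h(\frac{1-\lambda}2)$. The chain rule gives
\begin{equation*}
S_x(V)=S_0(V\cap K)+\gamma_V(x),\qquad \gamma_V(x):=1-\Expt\Bigl[h\Bigl(\frac{1-\lambda C_V}{2}\Bigr)\Bigr].
\end{equation*}
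In particular $\gamma_V$ does not depend on the choice of $v$. Since $\gamma_V(0)=0$, this identity gives (c) and, with Lemma~\ref{lem:S}, also (a). Differentiating,
\begin{equation*}
\gamma_V'(x)=\Expt\Bigl[\frac{C_V\artanh(\lambda C_V)}{\artanh\lambda}\Bigr]\in[0,1].
\end{equation*}
Mrs.~Gerber's Lemma~\cite{wz} states that, for fixed $q\in[0,1]$, the quantity $h(q(1-\delta)+(1-q)\delta)$ is a convex function of $h(\delta)$ on $0\le\delta\le\frac12$. So $\gamma_V$ is concave. If $V\subseteq V'$, we may use the same $v$ for both subspaces, and then $C_V=\Expt[C_{V'}\mid N_{V\cap K}]$. The function $s\mapsto s\artanh(\lambda s)$ is convex on $[-1,1]$, being an even power series with non-negative coefficients. Hence $\gamma_V'\le\gamma_{V'}'$. (This is the monotonicity of GEXIT functions under degradation~\cite{mmru}.) Thus (b) holds.

In the plus case, denote by $S^-$ and $\gamma^-$ the functions of the minus case. We have $S(V)=\sum_lt_l-\dim V^\perp+S^-(V^\perp)$, where the $j$-th parameter of $S^-$ is $1-x$. By concavity of $\gamma^-_{V^\perp}$,
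\begin{equation*}
S_x(V)-S_0(V)=x+\gamma^-_{V^\perp}(1-x)-\gamma^-_{V^\perp}(1)\ \ge\ x\bigl(1-\gamma^-_{V^\perp}(1)\bigr)=:\gamma_V(x),
\end{equation*}
with equality for $x\in\{0,1\}$. So $\Lambda_x=(1-x)S_0+xS_1$, and (a) follows. Property (b) holds because $\gamma^-_{V^\perp}(1)$ lies in $[0,1]$ and is non-increasing in $V$. If $V\subseteq K$, then $V^\perp$ contains the $j$-th unit vector. Taking this vector as $v$ gives $\gamma^-_{V^\perp}(1)=1$, so $\gamma_V=0$. Finally, $N_{V^\perp}$ specifies exactly the coset $N+V$. When $x=0$ we have $N\in K$, so this is the same as specifying $N+(V\cap K)$. This proves (c).

\emph{Step 2: an integral formula.}
Put
\begin{equation*}
m(x,\tau)=\max_{V\subseteq A_k}\bigl[\Lambda_x(V)-\tau\dim V\bigr],\qquad \psi(x)=\int m(x,\tau)\,d\kappa(\tau).
\end{equation*}
By (a), $0\le\psi\le\Psi$, with $\psi=\Psi$ at $x\in\{0,1\}$, and everywhere in the minus case. It therefore suffices to show that $\psi(x)$ is a concave function of $\varphi(x)$.

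By supermodularity the sum of two maximizing subspaces is a maximizer. So there is a largest maximizer, which we call $V(x,\tau)$. It is determined by finitely many comparisons of continuous functions, and hence is measurable in $(x,\tau)$. The function $m(\cdot,\tau)$ is $1$-Lipschitz by (b). At each $x$ it is touched from below by the function belonging to $V(x,\tau)$. So its derivative equals $\gamma'_{V(x,\tau)}(x)$ wherever it exists in $(0,1)$.

If $\tau>x$ and $V\not\subseteq K$, then by (b) and (c) replacing $V$ with $V\cap K$ increases the objective by $\tau-\gamma_V(x)>0$. Thus for $\tau>x$ we have $V(x,\tau)\subseteq K$ and $\gamma'_{V(x,\tau)}=0$. Tonelli's theorem now gives
\begin{equation*}
\psi(\bar x)-\psi(0)=\int_0^{\bar x}\int_{[0,x]}\gamma'_{V(x,\tau)}(x)\,d\kappa(\tau)\,dx,\qquad 0\le\bar x\le1 .
\end{equation*}
For $0<x<1$, the restriction of $\kappa$ to $[0,x]$ has mass $\varphi'(x)>0$. After normalization, its quantile function is
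\begin{equation*}
\tau_x(s)=\min\{\tau\ge0:\varphi'(\tau)\ge s\,\varphi'(x)\},\qquad 0<s<1 .
\end{equation*}
Therefore
\begin{equation}\label{eq:omega}
\psi(\bar x)-\psi(0)=\int_0^{\bar x}\omega(x)\,\varphi'(x)\,dx,\qquad
\omega(x)=\int_0^1\gamma'_{V(x,\tau_x(s))}(x)\,ds .
\end{equation}
It remains to show that $\omega$ is non-increasing.

\emph{Step 3: the maximizers are nested.}
Fix $s\in(0,1)$ and $0<x<\tilde x<1$. Write
\begin{equation*}
\tau=\tau_x(s),\quad \tilde\tau=\tau_{\tilde x}(s),\quad V=V(x,\tau),\quad \tilde V=V(\tilde x,\tilde\tau).
\end{equation*}
We claim that $\tilde V\subseteq V$. If $\tau=0$, then $V=A_k$ because $\Lambda_x$ is non-decreasing, and the claim holds. This covers $\rho=0$. Otherwise $\rho\neq0$, $0<\tau<x$ and $\varphi'(\tau)=s\varphi'(x)$. We define two functions $f$ and $\tilde f$ on subspaces, which are positive multiples of the two objectives, such that $f-\tilde f$ is non-decreasing under inclusion.

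In the minus case put $d=\tilde x-x$. By Lemma~\ref{lem:shape}, $\ln\varphi'$ is convex, so
\begin{equation*}
\varphi'(\tau+d)\le\frac{\varphi'(\tau)}{\varphi'(x)}\,\varphi'(\tilde x)=s\,\varphi'(\tilde x)\le\varphi'(\tilde\tau).
\end{equation*}
As $\varphi'$ is strictly increasing, $\tilde\tau-\tau\ge d$. Put $f=\Lambda_x-\tau\dim$ and $\tilde f=\Lambda_{\tilde x}-\tilde\tau\dim$. For a subspace $R$,
\begin{equation*}
(f-\tilde f)(R)=(\tilde\tau-\tau)\dim R-\bigl[\gamma_R(\tilde x)-\gamma_R(x)\bigr].
\end{equation*}
The bracket lies in $[0,d]$ by (b), while the first term grows by at least $d$ under a strict inclusion. So $f-\tilde f$ is non-decreasing.

In the plus case, Lemma~\ref{lem:shape} says that $\ln\varphi'(x)$ is a convex function of $\ln x$. In the same way we get $\varphi'(\tau\tilde x/x)\le s\varphi'(\tilde x)\le\varphi'(\tilde\tau)$, and so $\tilde\tau/\tilde x\ge\tau/x$. Put $f=(\Lambda_x-\tau\dim)/x$ and $\tilde f=(\Lambda_{\tilde x}-\tilde\tau\dim)/\tilde x$. Since $\gamma_R$ is linear,
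\begin{equation*}
(f-\tilde f)(R)=\Bigl(\frac1x-\frac1{\tilde x}\Bigr)S_0(R)+\Bigl(\frac{\tilde\tau}{\tilde x}-\frac\tau x\Bigr)\dim R,
\end{equation*}
which is again non-decreasing.

In both cases $f$ is supermodular, $f-\tilde f$ is non-decreasing, and $\tilde V$ maximizes $\tilde f$. These three facts give, in turn,
\begin{equation*}
f(V+\tilde V)-f(V)\ \ge\ f(\tilde V)-f(V\cap\tilde V)\ \ge\ \tilde f(\tilde V)-\tilde f(V\cap\tilde V)\ \ge\ 0 .
\end{equation*}
So $V+\tilde V$ maximizes $f$. Since $V$ is the largest maximizer, $\tilde V\subseteq V$, as claimed.

By (b), $\gamma'_{\tilde V}(\tilde x)\le\gamma'_V(\tilde x)\le\gamma'_V(x)$. Integrating over $s$ gives $\omega(\tilde x)\le\omega(x)$. By \eqref{eq:omega}, $\psi$ is a concave function of $\varphi$, and the lemma follows.
\end{IEEEproof}

\end{document}
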